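# REGULARITY AND THE LOWER-$C^1$ PROPERTY AS COMPLEXITY THRESHOLDS IN SUBGRADIENT OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A locally Lipschitzian function $h$ generates a class of objectives in every dimension, through affine substitutions with bounded data, averages, addition of 1-Lipschitz convex functions, and finite maxima. We ask how many local queries are needed to come within $\varepsilon$ of an $\varepsilon$-stationary point of such an objective on the unit ball. For directionally differentiable $h$, this number is bounded independently of the dimension, for every $\varepsilon$ and every bound on the data, if and only if $h$ is subdifferentially regular. For semialgebraic $h$, such bounds can be polynomial in $1/\varepsilon$ if and only if $h$ is lower-$C^1$. Otherwise, for a large enough bound on the data, every randomized algorithm needs at least $\exp(c/\varepsilon)$ queries in high dimension, and an example attains this order. In both positive cases the projected subgradient method suffices.

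## 1. INTRODUCTION

Let $h:\mathbb R^m\to\mathbb R$ be locally Lipschitzian. Its generalized directional derivative and its subgradients, in the sense of Clarke (1975), satisfy

$$h^\circ(u;v)=\max_{y\in\partial h(u)}y\cdot v=\limsup_{u'\to u}\nabla h(u')\cdot v,\tag{1.1}$$

where $u'$ ranges over points of differentiability. We call $h$ *directionally differentiable* if the one-sided derivatives $h'(u;v)$ all exist, and *(subdifferentially) regular* if in addition $h'=h^\circ$. It is *lower-$C^k$* if it is locally the maximum of a family of $C^k$ functions, indexed by a compact space, whose values and derivatives up to order $k$ are jointly continuous in the point and the index. Lower-$C^2$ implies lower-$C^1$, which implies regular.

Rockafellar (1981) proposed these as the classes favorable to subgradient optimization, on the strength of their analytic properties. For lower-$C^2$ functions the proposal has been borne out. Given a bound on the modulus of weak convexity, the subgradient method comes near an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps in every dimension (Davis and Drusvyatskiy 2019; see Li and Pan 2026 for lower bounds).

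For the larger classes the evidence has pointed the other way. Kornowski and Shamir (2022) showed that the same task requires exponentially many queries in the dimension for general Lipschitzian functions. The hard functions can even be taken regular (Tian and So 2021; Kornowski, Padmanabhan and Shamir 2024). In those constructions, however, the nonconvex ingredient changes with the dimension and the number of queries. In applications it is often one fixed loss or penalty, and only the data and the dimension vary. We show that in this setting regularity and the lower-$C^1$ property are exact thresholds, under the hypotheses stated below.

Write $B$ for the closed unit ball of any Euclidean space. For $R>0$, let $\mathcal F_R=\mathcal F_R(h)$ consist of all functions, on any $\mathbb R^n$, of the form

$$f(x)=\max_{1\le j\le J}\Big\{g_j(x)+\int h(Ax+b)\,d\mu_j(A,b)\Big\}.\tag{1.2}$$

Here $J$ is any positive integer, each $g_j$ is convex and 1-Lipschitz, and each $\mu_j$ is a positive measure of mass at most 1 on the pairs with operator norm $\|A\|\le1$ and $|b|\le R$. Regularized risks with loss $h$ have this form, as do their worst cases over finitely many distributions.

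The class is stable under finite maxima and nonexpansive linear substitutions, and $C\mathcal F_R+C'\mathcal F_R\subset(C+C')\mathcal F_R$ for $C,C'\ge0$. Throughout, $L$ is one plus the Lipschitz constant of $h$ on $(R+2)B$. Every $f\in\mathcal F_R$ is thus $L$-Lipschitz on $2B$.

The problem is to minimize $f$ over $B$. With $N_X$ denoting the normal cone to a convex set $X$, a point $z\in B$ is *$\varepsilon$-stationary* if

$$\operatorname{dist}\big(0,\partial f(z)+N_B(z)\big)\le\varepsilon.\tag{1.3}$$

A point of $B$ within distance $\varepsilon$ of such a $z$ is an *$\varepsilon$-solution*. We always take $0<\varepsilon\le1$.

An algorithm knows $h,R,\varepsilon,n$, and it may randomize. It chooses its queries and its output in $B$ by measurable rules. The answer to a query may be any information determined by the germ of $f$ at that point. Let $Q_R(\varepsilon)$ be the least number of queries that suffices, in every dimension, to produce an $\varepsilon$-solution of every $f\in\mathcal F_R$ with probability at least $2/3$. Our upper bounds use only one subgradient per query.

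For semialgebraic $h$, all large $R$ and all small $\varepsilon$, we prove the following classification. The constants depend on $h$ and $R$.

| Property of $h$ | $Q_R(\varepsilon)$ |
|---|---|
| lower-$C^1$ | at most polynomial in $1/\varepsilon$ |
| regular, not lower-$C^1$ | between $\exp(c/\varepsilon)$ and $\exp\exp(C/\varepsilon)$ |
| not regular | infinite |

The equivalence of regularity with finiteness needs only directional differentiability (Theorem 3). If approximate local minimality is required in place of stationarity, the threshold for finiteness becomes the lower-$C^1$ property, with no extra hypothesis on $h$ (Theorem 6). The lower bounds apply to every class that is stable under the operations in (1.2), so they also limit any larger class one might propose as favorable (Corollary 2). They concern local information only, and do not apply to methods that are given the representation (1.2).

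Earlier positive results beyond weak convexity are of a different kind. Zhang et al. (2020) obtained dimension-free bounds for the weaker notion of Goldstein stationarity. Tian, Zhou and So (2022) isolated a class, containing some irregular functions, on which near-stationarity is also attainable. Chzhen and Schechtman (2026) obtained polynomial rates for each fixed semialgebraic objective, with constants, exponent and stationarity measure tied to a stratification of that objective. Our bounds are uniform over $\mathcal F_R$, and our conditions are necessary as well as sufficient.

We use the standard sum, maximum and chain rules and Lebourg's mean value theorem (Clarke 1983, §2.3). Both classes of interest can be described through the *defect*

$$D(u,r)=\frac1r\max_{|v|\le r}\{h(u)+h^\circ(u;v)-h(u+v)\}.\tag{1.4}$$

It is upper semicontinuous in $u$, and $0\le D(u,r)\le2L$ when $r\le1$ and $u\in U:=(R+1)B$.

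**PROPOSITION 1.** *The function $h$ is regular if and only if $D(\cdot,r)\to0$ pointwise as $r\downarrow0$. It is lower-$C^1$ if and only if this convergence is uniform on bounded sets.*

*Proof.* When the directional derivatives of a Lipschitzian function exist at a point, the difference quotients converge uniformly over unit directions. So regularity gives $D(u,r)\to0$. Conversely, $D(u,r)\to0$ makes the lower limit of each difference quotient at least $h^\circ(u;v)$.

The second assertion is essentially known (cf. Daniilidis and Georgiev 2004). Spingarn (1981) proved that $h$ is lower-$C^1$ exactly when $\partial h$ is strictly submonotone. By compactness, this means that

$$(y''-y')\cdot(u''-u')\ge-o(|u''-u'|)\quad\text{for }y'\in\partial h(u'),\ y''\in\partial h(u''),$$

uniformly on bounded sets. This inequality and the mean value theorem give uniform convergence of $D$. Conversely, with $r=|u''-u'|$, its left side is at least $-r[D(u',r)+D(u'',r)]$. $\square$

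## 2. AVERAGING OVER SCALES

For a regular function there may be no single radius at which the defect is small everywhere. A random radius will serve instead. For $0<\theta\le1$, call a finitely supported probability measure $\nu$ on $(0,\theta]$ *$\theta$-balanced* if

$$\int D(u,r)\,d\nu(r)\le\theta\quad\text{for all }u\in U.\tag{2.1}$$

We write $\eta$ for the smallest radius in its support.

**LEMMA 1.** *If $h$ is regular, a $\theta$-balanced measure exists for every $\theta\in(0,1]$.*

*Proof.* For each $r\in(0,\theta]$, the probability measures $\pi$ on $U$ with $\int D(u,r)\,d\pi(u)\ge\theta$ form a weak-star compact set, by upper semicontinuity. These sets have empty intersection, by Proposition 1 and dominated convergence. So finitely many of them, with radii $r_1,\dots,r_k$, already have empty intersection.

The convex hull of the vectors $(D(u,r_i))_{i\le k}$, $u\in U$, therefore misses $[\theta,\infty)^k$. A separating vector can be taken nonnegative with sum 1, and it defines $\nu$. $\square$

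**LEMMA 2.** *Let $f\in\mathcal F_R$, $x\in B$ and $y\in\partial f(x)$. There is a measure $\pi$ of mass at most 1 on $U$ such that, with $e(r)=\int D(u,r)\,d\pi(u)$,*

$$f(z)\ge f(x)+y\cdot(z-x)-r\,e(r)\quad\text{whenever }|z-x|\le r\le1.\tag{2.2}$$

*In particular $\int e\,d\nu\le\theta$ for every $\theta$-balanced $\nu$, and $e(r)\to0$ if $h$ is regular.*

*Proof.* Let $f_j$ be the functions in braces in (1.2). Then $y$ is a convex combination $\sum\lambda_jy_j$ with $y_j\in\partial f_j(x)$ and $f_j(x)=f(x)$. For $v=z-x$, Fatou's lemma gives

$$\begin{aligned}y_j\cdot v&\le g_j(z)-g_j(x)+\int h^\circ(Ax+b;Av)\,d\mu_j\\&\le f_j(z)-f_j(x)+r\int D(Ax+b,r)\,d\mu_j.\end{aligned}$$

Use $f_j(z)\le f(z)$, and let $\pi$ be the image of $\sum\lambda_j\mu_j$ under $(A,b)\mapsto Ax+b$. $\square$

The projected subgradient method is

$$x_{k+1}=P_B(x_k-\alpha y_k),\qquad y_k\in\partial f(x_k),\quad x_0\in B.\tag{2.3}$$

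We analyze it by the Moreau envelope argument of Davis and Drusvyatskiy (2019), with a mixture of envelopes in place of a single one.

**THEOREM 1.** *Suppose $\nu$ is $\theta$-balanced for $\theta=\varepsilon^2/(48L)$. Take*

$$\alpha=\frac{\varepsilon^2\eta}{24L^3},\qquad N\ge\frac{1152L^4}{\varepsilon^4\eta}.$$

*Then for every $f\in\mathcal F_R$, at least three quarters of the points $x_0,\dots,x_{N-1}$ in (2.3) are $\varepsilon$-solutions.*

*Proof.* For $x\in B$ put

$$\Phi_r(x)=\min_{z\in B}\{f(z)+(L/r)|z-x|^2\},\qquad\Phi(x)=\int\Phi_r(x)\,d\nu(r).$$

The values of $\Phi$ lie between $\min_Bf$ and $\max_Bf$, which differ by at most $2L$.

Let $z_r$ attain $\Phi_r(x_k)$, and set $w_r=(2L/r)(x_k-z_r)$. Then $w_r\in\partial f(z_r)+N_B(z_r)$, and

$$(L/r)|z_r-x_k|^2\le f(x_k)-f(z_r)\le L|z_r-x_k|.$$

Hence $|z_r-x_k|\le r\le\varepsilon$, and (2.2) yields $y_k\cdot w_r\ge\frac12|w_r|^2-2Le(r)$. Since projection is nonexpansive, using $z_r$ as a trial point gives

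$$\Phi_r(x_{k+1})\le\Phi_r(x_k)-\alpha\,y_k\cdot w_r+\alpha^2L^3/r.$$

Let $\chi_k=1$ if $x_k$ is not an $\varepsilon$-solution, and $\chi_k=0$ otherwise. In the first case $|w_r|>\varepsilon$ throughout the support of $\nu$. Integration therefore gives

$$\Phi(x_{k+1})\le\Phi(x_k)-\tfrac12\alpha\varepsilon^2\chi_k+2\alpha L\theta+\alpha^2L^3/\eta.$$

Summing over $k$, we obtain

$$\frac{\varepsilon^2}N\sum_{k<N}\chi_k\le\frac{4L}{\alpha N}+4L\theta+\frac{2\alpha L^3}\eta\le\frac{\varepsilon^2}4.\qquad\square$$

When $\eta$ is exponentially small, it matters that $\theta$ can be taken of order $\varepsilon$ rather than $\varepsilon^2$. For this we use a variant of the method of Cutkosky, Mehta and Orabona (2023).

**THEOREM 2.** *Let $h$ be regular and $\nu$ be $\theta$-balanced. There is a randomized algorithm using $O(L^4\theta^{-4}\eta^{-1})$ subgradients whose output $x$ has the following property with probability at least $3/4$, for every $f\in\mathcal F_R$: for some $r$ in the support of $\nu$,*

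$$f(z)\ge f(x)-3\theta r\quad\text{for all }z\in B\text{ with }|z-x|\le r/2.\tag{2.4}$$

*Every such $x$ lies within $\theta$ of a $7\theta$-stationary point.*

*Proof.* Put $\rho=\theta\eta/(2L)$ and $M=\lceil(8L/\theta)^2\rceil$. Perform $I=\lceil16L/(\theta\rho)\rceil$ rounds, the first centered at 0.

In a round centered at $x$, let $\Delta=\{d:|d|\le\rho,\ x+d\in B\}$ and $d_1=0$. For $i=1,\dots,M$, draw $s_i$ uniformly from $[0,1]$, query $y_i\in\partial f(x+s_id_i)$, and set

$$d_{i+1}=P_\Delta\big(d_i-\rho y_i/(L\sqrt M)\big).$$

The next center is $x^+=x+d_i$, with $i$ uniform in $\{1,\dots,M\}$. The output is the center of a uniformly chosen round.

Let $\bar y$ be the mean of the $y_i$, and let $\Gamma=-\min_{d\in\Delta}\bar y\cdot d\ge0$. Expanding $|d_{i+1}-d|^2$ and summing gives

$$\frac1M\sum_iy_i\cdot d_i\le-\Gamma+\frac{L\rho}{\sqrt M}.$$

Since $e(r)\to0$ in (2.2), the number $y_i\cdot d_i$ equals the derivative of $s\mapsto f(x+sd_i)$ at $s_i$ whenever that derivative exists. Its conditional mean is thus $f(x+d_i)-f(x)$. It follows that $\mathbb E\Gamma\le\mathbb E[f(x)-f(x^+)]+L\rho/\sqrt M$. For the chosen round we get

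$$\mathbb E\Gamma\le2L/I+L\rho/\sqrt M\le\theta\rho/4,$$

so $\Gamma\le\theta\rho$ with probability at least $3/4$.

Suppose this occurs. Let $e_i$ be the functions of Lemma 2 for the queries of that round. Their mean is at most $\theta$ at some $r$ in the support of $\nu$. For $z$ as in (2.4) we have $(2\rho/r)(z-x)\in\Delta$, whence $\bar y\cdot(z-x)\ge-\theta r/2$. Averaging (2.2) over the query points gives

$$f(z)\ge f(x)-2L\rho-\theta r/2-\theta r\ge f(x)-3\theta r.$$

Finally, minimize $f(z)+7\theta|z-x|$ over the set in (2.4). A minimizer satisfies $|z-x|\le3r/7<r/2$, and so it is $7\theta$-stationary. $\square$

## 3. REGULAR FUNCTIONS AND FINITE COMPLEXITY

**THEOREM 3.** *For a locally Lipschitzian, directionally differentiable function $h$, the following are equivalent:*

*(a) $h$ is subdifferentially regular;*

*(b) for all $R$ and $\varepsilon$ there are $\alpha$ and $N$ such that, for every $f\in\mathcal F_R$ in every dimension, at least three quarters of the first $N$ iterates (2.3) are $\varepsilon$-solutions;*

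*(c) $Q_R(\varepsilon)<\infty$ for all $R$ and $\varepsilon$.*

The proof needs a way of hiding information. Call $F:\mathbb R^T\to\mathbb R$ a *chain* with tolerance $\sigma>0$ if, for each $i$,

$$F(z)=F(z_1,\dots,z_i,0,\dots,0)\quad\text{whenever }|z_l|<\sigma\text{ for all }l\ge i.\tag{3.1}$$

The tolerance may always be decreased, and sums of chains are chains. The next lemma is the usual random rotation argument (cf. Nemirovski and Yudin 1983; Carmon et al. 2020).

**LEMMA 3.** *Let $F$ be a chain on $\mathbb R^T$ with tolerance $\sigma$, and let $n\ge T+2T^2/\sigma^2$. For any algorithm making fewer than $T$ queries in dimension $n$, there is a matrix $V$ with orthonormal columns $v_1,\dots,v_T\in\mathbb R^n$ such that the output $x$ for the objective $F(V^\top\cdot)$ satisfies $|v_T\cdot x|<\sigma$ with probability at least $1/2$.*

*Proof.* We may suppose that the queries are $x_1,\dots,x_{T-1}$ and the output is $x_T$. Fix the random seed and choose $V$ uniformly. Consider an auxiliary run in which the $k$th query is answered using the function

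$$x\mapsto F(v_1\cdot x,\dots,v_k\cdot x,0,\dots,0).$$

In this run $x_k$ depends only on $v_1,\dots,v_{k-1}$. Given these, each $v_l$ with $l\ge k$ is uniform on the unit sphere of their orthogonal complement, so $\mathbb E(v_l\cdot x_k)^2\le1/(n-T)$. By Markov's inequality and a union bound, with probability at least $1/2$ we have $|v_l\cdot x_k|<\sigma$ for all $l\ge k$ and all $k$.

On that event (3.1) shows that every answer comes from the true germ, so the two runs coincide. Average over the seed, and then fix $V$. $\square$

**LEMMA 4.** *Let $G\in C\mathcal F_R$ be a chain on $\mathbb R^T$, where $C\ge1$. Let $X\subset\frac12B$ be a product of compact intervals with 0 in its interior. Suppose that $0<\gamma\le1$ and*

$$\operatorname{dist}(0,\partial G(z)+N_X(z))\ge\gamma\quad\text{for all }z\in X\text{ with }z_T\le\gamma.\tag{3.2}$$

*Then $Q_R(\varepsilon)\ge T$ whenever $\varepsilon<\gamma/(6CL)$.*

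*Proof.* The function $F=G+(CL+1)\operatorname{dist}(\cdot,X)$ is a chain, and $f=F(V^\top\cdot)/(3CL)$ belongs to $\mathcal F_R$. Let $x\in B$ and $z=V^\top x$. Each element of $3CL(\partial f(x)+N_B(x))$ has the form $w=Vy+\lambda x$, where $y\in\partial F(z)$, $\lambda\ge0$, and $\lambda=0$ unless $|x|=1$.

If $z\notin X$, let $d$ be the unit vector along $z-P_Xz$. Then $y\cdot d\ge1$, and $z\cdot d\ge0$ because $0\in X$. Hence $|w|\ge w\cdot Vd\ge1$.

If $z\in X$ and $z_T\le\gamma$, then $|y|\ge\gamma$ by (3.2). The component of $w$ orthogonal to the range of $V$ has norm $\lambda\sqrt{1-|z|^2}\ge\lambda|z|$. Hence $|y|=|V^\top w-\lambda z|\le2|w|$.

Every $\varepsilon$-stationary point $x$ of $f$ therefore has $v_T\cdot x>\gamma$. Apply Lemma 3 with $\sigma\le\gamma/2$. $\square$

We must also turn a piece of $h$ into a function that is exactly constant near 0. A *line average* is a function $t\mapsto\int h(b+ta)\,d\mu(a,b)$, where $|a|\le1$, $|b|\le R$, and $\mu$ has mass at most 1.

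Suppose that $\varphi(t_0+\cdot)$ is a $C^2$ line average and $\varphi''(t_0)<0$. For small $\sigma>0$, let $g$ be the $C^1$ function that equals $-\varphi(t_0+\cdot)$ on $[-\sigma,\sigma]$ and is affine on either side. It is convex and $L$-Lipschitz. We call $H=\varphi(t_0+\cdot)+g$ a *flattening* of $\varphi$ at $t_0$. It belongs to $L\mathcal F_R$, is $2L$-Lipschitz on $[-2,2]$, and satisfies

$$H=0\text{ on }[-\sigma,\sigma],\qquad H'(t)=\varphi'(t_0+t)-\varphi'(t_0+\sigma)\text{ for }t\ge\sigma.\tag{3.3}$$

*Proof of Theorem 3.*

(a) ⇒ (b). Combine Lemma 1 and Theorem 1.

(b) ⇒ (c). Output a random iterate.

(c) ⇒ (a). Suppose that $h'(u;v)<h^\circ(u;v)$ for some $u$ and some unit vector $v$. Let $R\ge|u|+2$. Choose $\beta,\beta'$ with $h'(u;v)<2\beta<2\beta'<h^\circ(u;v)$, and then $\delta\in(0,1/8]$ such that

$$\frac{h(u+tv)-h(u+tv/2)}t<\beta\quad\text{for }0<t\le3\delta.\tag{3.4}$$

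We claim that for every $\tau\in(0,\delta)$ there is a flattening $H$ with

$$H'\le\beta-\beta'\quad\text{on }[\tau,\delta].\tag{3.5}$$

By (1.1), there are points $u'$ arbitrarily near $u$ with $\nabla h(u')\cdot v>2\beta'$. For such a point put

$$\varphi_0(t)=\int_{1/2}^1h(u'+\lambda tv)\,\frac{d\lambda}\lambda,\qquad\text{so that}\qquad\varphi_0'(t)=\frac{h(u'+tv)-h(u'+tv/2)}t\quad(t>0).$$

If $u'$ is near enough to $u$, then $\varphi_0'<\beta$ on $[\tau/2,3\delta]$ by (3.4). On the other hand, $\varphi_0'(t_1)>\beta'$ for some $t_1\in(0,\tau/2)$. Convolution with a narrow mollifier gives a smooth $\varphi$ with $\varphi'<\beta$ on $[\tau,2\delta]$ and $\varphi'(t_1)>\beta'$.

Apply the mean value theorem between $t_1$ and the first later point where $\varphi'=\beta'$. This yields $t_0\in(t_1,\tau)$ with $\varphi'(t_0)>\beta'$ and $\varphi''(t_0)<0$. A flattening at $t_0$ with small $\sigma$ satisfies (3.5), which proves the claim.

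Following an idea of Kornowski and Shamir (2022), we hide the start of this descent behind the minimizer of a sharp convex function. Given $T\ge2$, put $c_i=\delta(12T)^{-i}$ and

$$n_j(z)=\Big(\sum_{i\le j}(c_i-z_i)_+^2\Big)^{1/2},\qquad g(z)=\max_{1\le j\le T}\Big(1-\frac j{2T}\Big)n_j(z).$$

The function $g$ is convex, 1-Lipschitz and nonincreasing in each variable. Suppose that $|z_l|<c_T/2$ for all $l\ge i$. Then $n_i\ge c_i/2$, and for $j>i$,

$$n_j\le n_i+3c_{i+1}\le\Big(1+\frac1{2T}\Big)n_i.$$

The terms with $j>i$ are then smaller than the $i$th. Hence $g$ is a chain.

Take $H$ as in (3.5) with $\tau=c_T$, and set

$$G(z)=g(z)+\frac{H(z_T)}{8L},\qquad X=\prod_{i<T}[-c_i,c_i]\times[-\delta,\delta].$$

Then $G$ is a chain in $2\mathcal F_R$, and $X\subset\frac12B$. Let $z\in X$ with $z_T<\delta$, and let $w\in\partial G(z)+N_X(z)$.

If $d=(c-z)_+$ is nonzero, then $z+d\in X$, $g(z+d)=0$ and $g(z)\ge|d|/2$. It follows that $w\cdot d\le-|d|/2+|d|/4$, so $|w|\ge1/4$. If $d=0$, then $z_T\in[\tau,\delta)$, and (3.5) gives $w_T\le-(\beta'-\beta)/(8L)$.

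Thus (3.2) holds with $\gamma=\min\{\delta/2,(\beta'-\beta)/(8L)\}$, which does not depend on $T$. By Lemma 4, $Q_R(\varepsilon)=\infty$ for $\varepsilon<\gamma/(12L)$. $\square$

## 4. LOWER-$C^1$ FUNCTIONS AND POLYNOMIAL COMPLEXITY

**THEOREM 4.** *For a locally Lipschitzian semialgebraic function $h$, the following are equivalent:*

*(a) $h$ is lower-$C^1$;*

*(b) for every $R$, property (b) of Theorem 3 holds with $N$ bounded by a polynomial in $1/\varepsilon$;*

*(c) for every $R$, $Q_R(\varepsilon)\le\exp(o(1/\varepsilon))$ as $\varepsilon\downarrow0$.*

The main step is a lower bound that does not require semialgebraicity. For $S>0$, measure the concavity of $h$ at scale $r$ by

$$\kappa_S(r)=\frac1r\max\{2h(u)-h(u+v)-h(u-v):|u|\le S,\ |v|=r\}.\tag{4.1}$$

**THEOREM 5.** *Let $h$ be locally Lipschitzian with $\liminf_{r\downarrow0}\kappa_S(r)>0$, and let $R\ge S+1$. Then there is $c>0$ such that $Q_R(\varepsilon)\ge\exp(c/\varepsilon)$ for all sufficiently small $\varepsilon$.*

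We first show that such an $h$ supplies curvature of order $-1/s$ on intervals of any small length $s$.

**LEMMA 5.** *Under the hypotheses of Theorem 5, there are $\bar s\in(0,1]$ and $C\ge1$ with the following property. If $s\le\bar s$, and $\psi$ is a 1-Lipschitz function on $[-s,s]$ for which $\psi(t)+t^2/(2s)$ is convex, then $\psi$ extends to a member of $C\mathcal F_R$.*

*Proof.* Suppose that $\kappa_S(r)\ge\theta>0$ for small $r$. For small $s$ put $r=8Ls/\theta$. Choose $u$ and a unit vector $d$ such that $(u,rd)$ attains the maximum in (4.1). The line average

$$\varphi(t)=\int_{-r}^rh(u+(t+\xi)d)\,\frac{r-|\xi|}{r^2}\,d\xi$$

is of class $C^2$, and for $|t|\le s$,

$$\varphi''(t)=\frac{h(u+(t+r)d)-2h(u+td)+h(u+(t-r)d)}{r^2}\le\frac{-\theta r+4Ls}{r^2}=-\frac1{C_0s},$$

where $C_0=16L/\theta^2$. So $\psi-C_0\varphi$ is convex on $[-s,s]$, with Lipschitz constant at most $C=1+C_0L$. Extend it to a convex function on $\mathbb R$ with the same constant, and add $C_0\varphi$. $\square$

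Next we arrange such pieces on a binary tree of height $K\ge1$. There will be one variable for each node, and an algorithm must discover them in order. Each function under the maximum, however, will involve only a single path to the root.

Put $a_k=5^k$, $s_k=K5^k$ and

$$p(\tau)=20(\tau-1)_+^2,\qquad q(\tau)=\tau/2+K(\tau-2)_+^2.$$

Start with $G_0(t)=-3-q(t/s_0)$ and $X_0=[-s_0,6s_0]$. For $1\le k\le K$, writing $\tau=t/s_k$, define

$$G_k(z',z'',t)=\max\left\{\begin{array}{l}G_{k-1}(z')-a_kp(\tau),\\G_{k-1}(z'')-a_k-a_kp(\tau),\\-a_k(3+q(\tau))\end{array}\right\}\tag{4.2}$$

and $X_k=X_{k-1}\times X_{k-1}\times[-s_k,6s_k]$. Since $q(\tau)\ge-1/2$ for $\tau\ge-1$, we have $G_k\le0$ on $X_k$. For $z\in X_k$ let

$$\omega_k(z)=\operatorname{dist}(0,\partial G_k(z)+N_{X_k}(z)).$$

**LEMMA 6.** *If $z\in X_k$ and $G_k(z)>-20a_k$, then*

$$\omega_k(z)^{-2}\le4K^2+(k+2)K.\tag{4.3}$$

*If moreover $G_k(z)\le-5a_k$, then*

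$$\omega_k(z)^{-2}\le K.\tag{4.4}$$

*Proof.* We use induction on $k$. Call the first two entries of (4.2) the children and the third the root. An entry is active if it attains the maximum. For $k=0$ there is only the root.

Suppose first that only the root is active. Then $q(\tau)<17<q(6)$, so $\tau<6$. The last component of any normal vector is therefore nonpositive, and

$$\omega_k(z)\ge q'(\tau)/K\ge1/(2K).$$

If $G_k(z)\le-5a_k$, then $q(\tau)\ge2$. This forces $\tau>2$ and $q'(\tau)^2=\frac14+4K(q(\tau)-1)\ge4K$, which gives (4.4).

Now suppose that a child is active. Since $G_{k-1}\le0$, we have $p(\tau)<20$. Hence $\tau<2$ and

$$G_k(z)\ge-a_k(3+q(\tau))>-4a_k.$$

Only (4.3) needs to be proved. At the argument of each active child, $G_{k-1}>-4a_k=-20a_{k-1}$, so the induction hypothesis applies there. Its stronger form (4.4) applies if that value of $G_{k-1}$ is at most $-a_k$.

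Let $w\in\partial G_k(z)+N_{X_k}(z)$. By the maximum rule there are weights $\lambda_1,\lambda_2,\lambda_3\ge0$, with sum 1 and carried by the active entries, such that

$$|w|^2\ge\lambda_1^2\,\omega_{k-1}(z')^2+\lambda_2^2\,\omega_{k-1}(z'')^2+K^{-2}\big((\lambda_1+\lambda_2)p'(\tau)+\lambda_3q'(\tau)\big)^2.\tag{4.5}$$

Here we used $p'\ge0$, $q'\ge1/2$ and $\tau<6$. Assign to the three entries the numbers

$$\omega_{k-1}(z')^{-2},\qquad\omega_{k-1}(z'')^{-2},\qquad4K^2.$$

By (4.5) and the Cauchy–Schwarz inequality, $|w|^{-2}$ is at most the sum of the numbers assigned to the active entries. There are three cases.

*Case 1: $p(\tau)>1$.* Then $p'(\tau)>1/2$, and the last term of (4.5) alone gives $|w|^{-2}\le4K^2$.

*Case 2: $p(\tau)\le1$ and the root is active.* We have $p(\tau)-q(\tau)\le1$, as one sees by treating $\tau\ge0$ and $\tau<0$ separately. At the argument of each active child it follows that

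$$G_{k-1}\le-a_k(2+q(\tau)-p(\tau))\le-a_k.$$

Hence $|w|^{-2}\le2K+4K^2$.

*Case 3: $p(\tau)\le1$ and the root is inactive.* If only one child is active, (4.3) is inherited from it. If both are, then $G_{k-1}(z')=G_{k-1}(z'')-a_k\le-a_k$. Hence $|w|^{-2}\le K+4K^2+(k+1)K$. $\square$

*Proof of Theorem 5.* The function $G_K$ has $T=2^{K+1}-1$ variables. Number them in the order $(z',z'',t)$ of the recursion, so that every node of the tree precedes its ancestors. Let $k(j)$ be the level of node $j$. Unfolding (4.2) gives $G_K=\max_jF_j$, where

$$F_j(z)=-c_j-a_{k(j)}\,q\Big(\frac{z_j}{s_{k(j)}}\Big)-\sum_{i\text{ ancestor of }j}a_{k(i)}\,p\Big(\frac{z_i}{s_{k(i)}}\Big).\tag{4.6}$$

The $c_j$ are strictly increasing integers. Indeed, by induction, at level $k$ the constants of the first child lie in $(0,a_k)$, those of the second lie in $(a_k,2a_k)$, and that of the root is $3a_k$.

Suppose that $|z_l|<1/2$ for all $l\ge i$. The $p$-terms in these variables vanish, and $|F_j(z)+c_j|<1/4$ for $j\ge i$. Thus $F_j<F_i$ for $j>i$, while the $F_j$ with $j\le i$ do not depend on $z_{i+1},\dots,z_T$. So $G_K$ is a chain.

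Rescale by putting $G(z)=\rho G_K(z/\rho)$ and $X=\rho X_K$, where $\rho s_K=\bar s/14$. There are $2^{K-k}$ variables at level $k$, so every $z\in X$ satisfies

$$|z|\le6\rho s_K\Big(\sum_{i\ge0}(2/25)^i\Big)^{1/2}\le\tfrac12.$$

If $z\in X$ and $z_T\le\rho s_K$, the root entry shows that $G_K(z/\rho)>-4a_K$. Lemma 6 then gives

$$\operatorname{dist}(0,\partial G(z)+N_X(z))\ge1/(3K).\tag{4.7}$$

It remains to realize $G$ by means of $h$. After rescaling, the terms of (4.6) have the forms $-(s/K)q(t/s)$ and $-(s/K)p(t/s)$, with $s=\rho s_k$. On $[-7s,7s]$, the first has slope at most 11 in absolute value and second derivative at least $-2/s$. The corresponding bounds for the second are $240/K$ and $-40/(Ks)$. By Lemma 5 with $7s$ in place of $s$, their restrictions to this interval extend to members of $280C\mathcal F_R$ and $(280C/K)\mathcal F_R$, respectively.

Replace every term by its extension. A node has at most $K$ ancestors, so the resulting maximum $\widetilde G$ belongs to $560C\mathcal F_R$, whatever the value of $K$. It agrees with $G$ on a neighborhood of $X$, and so satisfies (4.7). It is still a chain, because the argument above used the terms in the variables $z_l$, $l\ge i$, only near 0, and used nothing about the other terms.

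Apply Lemma 4 with $\gamma=\bar s/(14K)$. We get $Q_R(\varepsilon)\ge2^{K+1}-1$ whenever $\varepsilon<c_0/K$, where $c_0>0$ does not depend on $K$. Take $K=\lfloor c_0/(2\varepsilon)\rfloor$. $\square$

We need three facts of semialgebraic geometry (Bochnak, Coste and Roy 1998). First-order definitions preserve semialgebraicity. A semialgebraic function of $r>0$ either vanishes near 0 or is asymptotic there to a nonzero multiple of a power of $r$. Finally, the sets in a semialgebraic family of subsets of $\mathbb R$ have a bounded number of components. The second fact shows that a locally Lipschitzian semialgebraic function is directionally differentiable.

*Proof of Theorem 4.* Each $\kappa_S$ is semialgebraic and bounded on $(0,1]$, so it has a limit at 0. Consider the condition

$$\lim_{r\downarrow0}\kappa_S(r)\le0\quad\text{for every }S.\tag{4.8}$$

Under (4.8), for each $S$ there are $C,\beta>0$ with $\kappa_{S+1}(r)\le Cr^\beta$ on $(0,1]$. Let $h$ be differentiable at $u$, where $|u|<S$, and let $|v|\le1$. The quotient $\Delta(t)=[h(u+tv)-h(u)]/t$ satisfies

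$$\Delta(t/2)-\Delta(t)=\frac{2h(u+tv/2)-h(u)-h(u+tv)}t\le Ct^\beta|v|^{1+\beta}\qquad(0<t\le1).$$

Summing over $t=1,\frac12,\frac14,\dots$ gives $\nabla h(u)\cdot v\le h(u+v)-h(u)+C'|v|^{1+\beta}$. By (1.1), condition (4.8) therefore implies

$$D(u,r)\le C'r^\beta\quad\text{for }|u|<S,\ r\le1.\tag{4.9}$$

(a) ⇒ (b). Since $h^\circ(u;v)+h^\circ(u;-v)\ge0$, we have $\kappa_S(r)\le2\sup_{|u|\le S}D(u,r)$. So Proposition 1 gives (4.8). By (4.9) with $S=R+2$, the unit mass at $\min\{\theta,(\theta/C')^{1/\beta}\}$ is $\theta$-balanced. Apply Theorem 1.

(b) ⇒ (c). Output a random iterate.

(c) ⇒ (a). Theorem 5 forces (4.8). Now use (4.9) and Proposition 1. $\square$

**COROLLARY 1.** *Let $h$ be locally Lipschitzian, semialgebraic and regular, but not lower-$C^1$. For every sufficiently large $R$ there are $c,C>0$ such that, for all small $\varepsilon$,*

$$\exp(c/\varepsilon)\le Q_R(\varepsilon)\le\exp\exp(C/\varepsilon).$$

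*Proof.* Condition (4.8) fails, so Theorem 5 gives the lower bound.

For the upper bound, fix $t\in(0,1]$. The compact sets

$$\{u\in U:D(u,r)\ge t\text{ for all }r\in[a,t]\}$$

decrease as $a\downarrow0$, and by regularity their intersection is empty. So they are empty for small $a$. The supremum of the $a\le t$ for which they are empty is a positive semialgebraic function of $t$. It therefore exceeds $t^\ell$ for some $\ell>1$ and all small $t$.

Let $\theta$ be small, and put $r_i=(\theta/2)^{\ell^i}$ for $0\le i<I$. For $u\in U$, the set $\{r\in(0,1]:D(u,r)\ge\theta/2\}$ has at most $J_0$ components, with $J_0$ independent of $u$ and $\theta$. By the choice of $\ell$, no component contains two of the $r_i$. The uniform measure on the $r_i$ is thus $\theta$-balanced when $I=\lceil4LJ_0/\theta\rceil$. Apply Theorem 2 with $\theta=\varepsilon/7$. $\square$

**COROLLARY 2.** *Let $\mathcal C$ be a class of locally Lipschitzian functions on Euclidean spaces. Suppose that it contains the 1-Lipschitz convex functions and is stable under nonexpansive affine substitutions, averages with respect to probability measures, and finite maxima.*

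*(a) If for every $\varepsilon$ an $\varepsilon$-solution can be found throughout $\mathcal C$ with a number of queries depending only on $\varepsilon$, then every directionally differentiable member of $\mathcal C$ is regular.*

*(b) If that number is at most $\exp(o(1/\varepsilon))$, then every semialgebraic member of $\mathcal C$ is lower-$C^1$.*

*Proof.* For $h\in\mathcal C$ we have $\frac12\mathcal F_R(h)\subset\mathcal C$, and an $\varepsilon/2$-solution for $f/2$ is an $\varepsilon$-solution for $f$. Apply Theorems 3 and 4. $\square$

A stronger goal characterizes lower-$C^1$ functions without semialgebraicity. Call $x\in B$ *$(\varepsilon,\delta)$-minimal* if $f(z)\ge f(x)-\varepsilon\delta$ for all $z\in B$ with $|z-x|\le\delta$. Kornowski, Padmanabhan and Shamir (2024) showed that guarantees of this kind are intractable on the class of all regular functions.

**THEOREM 6.** *For any locally Lipschitzian function $h$, the following are equivalent:*

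*(a) $h$ is lower-$C^1$;*

*(b) for all $R$ and $\varepsilon$, and then for all sufficiently small $\delta>0$, an $(\varepsilon,\delta)$-minimal point of every $f\in\mathcal F_R$ can be found with probability at least $2/3$ by a number of queries independent of $f$ and of the dimension.*

*Proof.*

(a) ⇒ (b). For small $\delta$, the unit mass at $2\delta$ is $\varepsilon/6$-balanced by Proposition 1. Apply (2.4).

(b) ⇒ (a). If (a) fails, there are $S,\theta>0$ and arbitrarily small $\delta$ for which $D(u,\delta)>\theta$ at some $u$ with $|u|\le S$. Put $R=S+2$. Using (1.1), move $u$ to a nearby point of differentiability, and then mollify $h$ along the direction attaining the defect. This produces a smooth line average $\varphi$ and a number $t_1\in(0,\delta]$ such that

$$E(t)=\varphi(t)+\varphi'(t)(t_1-t)-\varphi(t_1)$$

satisfies $E(0)>\theta\delta$. Since $E(t_1)=0$ and $E'(t)=\varphi''(t)(t_1-t)$, some $t_0\in(0,t_1)$ has $E(t_0)>\theta\delta$ and $\varphi''(t_0)<0$. A flattening at $t_0$ with small $\sigma\le\delta^2$ satisfies

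$$H(t_1-t_0)=-E(t_0+\sigma)<-\theta\delta.$$

For every $T$, the function $H(z_T)/L$ is a chain in $\mathcal F_R$. By Lemma 3, for any algorithm making fewer than $T$ queries in high dimension, some objective $f(x)=H(v_T\cdot x)/L$ yields an output with $|v_T\cdot x|<\sigma$ with probability at least $1/2$. Such an output has $f(x)=0$.

The point $x+(t_1-t_0)v_T$ has norm at most $1+2\delta^2$. Its projection $z$ on $B$ therefore satisfies $|z-x|\le\delta$ and $f(z)\le-\theta\delta/L+6\delta^2$. So (b) fails for $\varepsilon<\theta/(2L)$. $\square$

### Counterexample

The middle case of the classification does occur, and its lower bound cannot be improved. The following function is patterned on an example of Spingarn (1981):

$$h(a,t)=\begin{cases}|t|&\text{if }|t|\ge a^2,\\w(a,t):=\dfrac{3a^4-t^2}{2a^2}&\text{if }|t|<a^2.\end{cases}$$

*This function is semialgebraic and regular, and for every $R\ge2$,*

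$$Q_R(\varepsilon)=\exp(\Theta(1/\varepsilon))\quad\text{as }\varepsilon\downarrow0.\tag{4.10}$$

For $a\ne0$ we have $h=\max\{|t|,w\}$. Where $|t|\le a^2$, the partial derivatives satisfy $|w_t|\le1$ and $|w_a|\le4|a|$. Thus $h$ is locally Lipschitzian, and $\partial h(0)=\{0\}\times[-1,1]$. Taking $u=(\sqrt r,0)$ and $v=(0,r)$ in (4.1) shows that $\kappa_1(r)\ge1$ for $r\le1$. Theorem 5 gives the lower bound in (4.10).

Subgradients coming from the convex minorant $|t|$ contribute no defect. It remains to consider $\nabla w(u)$ at points $u=(a,t)\in U$ with $a\ne0$ and $|t|\le a^2$.

For $r\ge a^2$, the inequality $h\ge|t|$ gives $D(u,r)\le5a^2/(2r)+4|a|$. For $r\le\min\{a^2,|a|/2\}$, the Hessian of $w$ is $O(a^{-2})$ on $u+rB$, and $h\ge w$ gives $D(u,r)=O(r/a^2)$. The same estimate holds when $|a|/2<r\le a^2$, since $r/a^2$ is then bounded away from zero. Altogether,

$$D(u,r)\le C\big(\min\{r/a^2,\ a^2/r\}+\sqrt r\big).$$

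So $h$ is regular by Proposition 1, and $\sum_{i\ge0}D(u,2^{-i})$ is bounded on $U$. The uniform measure on the first $O(1/\theta)$ dyadic radii below $\theta$ is therefore $\theta$-balanced, with $\eta\ge\exp(-O(1/\theta))$. Theorem 2 gives the upper bound in (4.10).

We do not know the exact order of $Q_R$ for every function covered by Corollary 1, nor the best polynomial degree in Theorem 4.
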